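\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}(\mathcal{G})}
\title{An Elementary Proof of the Excess Risk Bound\\ for Causal Mechanism Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{excess risk bound} of Teshima, Sato and Sugiyama for few-shot domain adaptation by mechanism transfer.
Its proof passes through two decompositions into U-statistics, a maximal inequality for degenerate U-processes, and a perturbation bound for determinants.
We give a short proof that needs none of them.
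It uses a second-order expansion of the risk estimator, one covering net, and a count of repeated indices.
The only result quoted from probability theory is McDiarmid's inequality.
The conclusion is slightly stronger than the original: the Rademacher term is halved, the higher order Sobolev terms disappear, and the remainder depends only logarithmically on the confidence level.
\end{abstract}

\section{Introduction}
When labeled data are scarce, knowledge of how they were generated can stand in for more data.
\emph{Mechanism transfer} \citep{TSS} follows this idea.
It estimates the map that produces the data from $D$ independent components, extracts the components of the $n$ target points, recombines them in all $n^D$ ways, and trains a predictor on the result.

The main guarantee for the method is an excess risk bound \citep[Theorem~2, stated in full as Theorem~3]{TSS}.
Its point is that complexity is measured after all but one of the arguments of the loss have been integrated out.
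This is also what makes it hard to prove: the $n^D$ synthetic points are dependent, and the nonlinear part of the risk estimator must be shown to be negligible uniformly over the hypothesis class.
The original proof does so with the maximal inequality of \citet{Sherman}, which in turn rests on Bonami's moment inequality and on chaining.

We observe that the theorem does not need a sharp estimate of the nonlinear part.
If concentration is applied once, to the whole error, the confidence term has enough room to absorb an error of order $n^{-3/4}$ at a cost of order $n^{-1}$.
An estimate of order $n^{-3/4}$ can be proved by hand.

\paragraph{Our contributions.}
\begin{enumerate}
\item We bound the estimation error without U-statistics, the Hoeffding decomposition, decoupling, hypercontractivity, or chaining (Lemma~\ref{lem:est}).
\item We bound the approximation error by a one-sided comparison of densities, for which Bernoulli's inequality suffices (Lemma~\ref{lem:app}).
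\item From these two lemmas we obtain a bound that implies the original one, with no added assumption (Section~\ref{sec:result}).
\end{enumerate}
Appendix~\ref{app:main} contains the entire proof.

\section{Problem Setup}\label{sec:setup}
This section recalls the setting of \citet{TSS}.

\paragraph{Notation.}
Fix integers $n\ge D\ge2$ and write $[n]=\{1,\dots,n\}$.
For $s\in\mathbb R^D$, let $s^{(d)}$ be its $d$-th coordinate and $\langle s\rangle$ the unit mass at $s$.
For a signed measure $\nu$, we write $\nu h=\int h\,d\nu$.
Products and powers of measures are tensor products.
As in the original analysis, suprema are taken to be measurable, and the minimizers named below are taken to exist.

\paragraph{Basic setup.}
We observe i.i.d.\ points $Z_1,\dots,Z_n\in\mathbb R^D$.
Given a hypothesis class $\G$ and a loss $\ell:\G\times\mathbb R^D\to[0,B_\ell]$, the risk is $R(g)=\E\,\ell(g,Z_1)$, and $g^*$ minimizes it over $\G$.

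\paragraph{Key assumption.}
There is a diffeomorphism $f$ of $\mathbb R^D$ such that $f^{-1}(Z_1)$ has independent coordinates.
We denote the law of $f^{-1}(Z_1)$ by $Q$ and its density by $q$.
The source domains supply a diffeomorphism $\hat f$ that estimates $f$.
Its pointwise error and its Sobolev error are
\[
e(s):=\sum_{j=1}^D\Big(|(f_j-\hat f_j)(s)|+\sum_{k=1}^D|\partial_k(f_j-\hat f_j)(s)|\Big),
\qquad
\varepsilon:=\int e(s)\,ds=\sum_{j=1}^D\|f_j-\hat f_j\|_{W^{1,1}}.
\]

\paragraph{Learning algorithm.}
Put $S_i=\hat f^{-1}(Z_i)$.
Mechanism transfer returns a minimizer $\check g\in\G$ of
\[
\check R(g):=\frac1{n^D}\sum_{(i_1,\dots,i_D)\in[n]^D}\ell\big(g,\hat f(S_{i_1}^{(1)},\dots,S_{i_D}^{(D)})\big).
\]
Let $\bar R(g):=\E\check R(g)$, and let $\bar g$ minimize $\bar R$ over $\G$.

\paragraph{Effective Rademacher complexity.}
Let $P$ be the law of $S_1$, which need not have independent coordinates, and let $P_n=\frac1n\sum_i\langle S_i\rangle$.
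Define
\[
\phi_g(s_1,\dots,s_D):=\frac1{D!}\sum_{\pi\in\mathfrak S_D}\ell\big(g,\hat f(s_{\pi(1)}^{(1)},\dots,s_{\pi(D)}^{(D)})\big),
\qquad
\psi_g(s):=P^{D-1}\phi_g(s,\cdot).
\]
Then $\phi_g$ is symmetric, it takes values in $[0,B_\ell]$, and $\check R(g)=P_n^D\phi_g$.
With independent uniform signs $\sigma_i$, the effective Rademacher complexity is
\[
\Rad:=\frac1n\,\E\sup_{g\in\G}\Big|\sum_{i=1}^n\sigma_i\psi_g(S_i)\Big|.
\]

\section{Proposed Approach: One Expansion, One Net}
This section outlines the argument, which compares both $R(g)$ and $\check R(g)$ with $P^D\phi_g$.

\subsection{Step 1: Compare the densities from one side}
The distance between $Q$ and $P$ in total variation is the integral of the \emph{positive part} of the difference of their densities.
We therefore need only a lower bound on a Jacobian determinant.
Unlike an upper bound, this can be taken linear in the perturbation.

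\subsection{Step 2: Expand to second order}
The linear part of $(P_n^D-P^D)\phi_g$ gives the term $\Rad$.
Everything else contains the factor $(P_n-P)^2$.
We replace the two copies of $P$ in this factor by two ghost samples and pass to a net of polynomial size.
For each function in the net, every fixed moment norm of the remainder is $O(n^{-1})$.
A large enough moment makes the maximum over the net $O(n^{-3/4})$.

\subsection{Step 3: Concentrate once}
One application of McDiarmid's inequality gives a confidence term with $\log(1/\delta)$, whereas the desired bound allows $\log(2/\delta)$.
Since $n^{-3/4}$ is the geometric mean of $n^{-1/2}$ and $n^{-1}$, this gap and a term of order $n^{-1}$ together pay for Step~2.

\section{Theoretical Results}\label{sec:result}
This section states our bound and derives the original one from it.
The assumptions are those of \citet{TSS}, with one of them weakened.
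They are listed in Appendix~\ref{app:assumptions}, along with the constants.

\begin{theorem}[Excess risk bound]\label{thm:main}
Under Assumptions~\ref{as:q}--\ref{as:expr}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\check g)-R(g^*)\le
\underbrace{C\varepsilon}_{\text{approximation}}
+\underbrace{2D\,\Rad+2DB_\ell\sqrt{\frac{\log(2/\delta)}{2n}}}_{\text{estimation}}
+\underbrace{\frac{K^2B_\ell\sqrt{\log(2/\delta)}}{n}}_{\text{higher order}}.
\]
Here $C$ is the same constant as in \citet{TSS}, and $K$ depends only on $D$ and on the entropy constants $A,V$.
\end{theorem}

\begin{corollary}[{\citealp[Theorems~2 and~3]{TSS}}]\label{cor:orig}
Under the same assumptions, for all $\delta,\delta'\in(0,1)$, with probability at least $1-(\delta+\delta')$,
\[
R(\check g)-R(g^*)\le C\varepsilon+4D\,\Rad+2DB_\ell\sqrt{\frac{\log(2/\delta)}{2n}}+\kappa_1(\delta',n)+DB_\ell B_q\,\kappa_2(f-\hat f),
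\]
where $\kappa_1(\delta',n)=O(n^{-1})/\delta'+O(n^{-1})$, and $\kappa_2(f-\hat f)\ge0$ is their weighted sum of the quantities $\|f_j-\hat f_j\|_{W^{1,d}}^d$ for $2\le d\le D$.
\end{corollary}

\begin{proof}
We may assume $\delta+\delta'<1$.
Apply Theorem~\ref{thm:main} at level $\delta+\delta'$.
In the estimation term, use $\log\frac2{\delta+\delta'}\le\log\frac2\delta$.
In the last term, use $\sqrt{\log\frac2{\delta+\delta'}}\le\sqrt{\log\frac2{\delta'}}\le\frac1{\delta'}$.
This gives the claim with $\kappa_1=K^2B_\ell/(n\delta')$, even with $2D$ in place of $4D$ and with $0$ in place of $\kappa_2$.
\end{proof}

The other theorem of \citet{TSS}, on minimum variance when $\hat f=f$, is an instance of a classical fact.
Appendix~\ref{app:umvu} recalls its proof for completeness.

\section{Related Work and Discussion}
This section places the argument among existing techniques and says which ideas are borrowed.

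\subsection{Existing proof techniques}

\paragraph{(1) The original proof.}
The closest work is \citet{TSS}, and theirs is the only earlier proof of the bound that we know.
Table~\ref{tab:compare} compares it with ours.
We keep their comparison with $\bar g$.
In Lemma~\ref{lem:app} we also keep their telescoping of product measures, their change of variables, and their splitting of the Jacobian matrix.
What changes in that lemma is the one-sided estimate.

\paragraph{(2) Inequalities for degenerate U-processes.}
One could replace the appeal to \citet{Sherman} by an appeal to \citet{CK} or \citet{MY}.
This moves the work into the citation: the recent proof of \citet{MY}, for instance, uses the Hoeffding decomposition, a Bonami-type inequality, and generic chaining.
For finitely many kernels, \citet{RS} control the same remainder by decoupling and Bonami's inequality.
These results are much sharper than what is needed here.

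\paragraph{(3) Bounds without linearization.}
Hoeffding's averaging over disjoint blocks gives a quick Rademacher bound for U-processes \citep{CLV}.
The complexity it produces is that of the full kernels $\phi_g$ rather than the marginals $\psi_g$, so it does not give Corollary~\ref{cor:orig}.

\paragraph{(4) Classical ingredients.}
Expanding a functional in powers of $P_n-P$, and bounding moments of the terms by counting repeated indices, goes back to \citet{vM}; see \citet[Chapter~6]{Serfling}.
Conditioning on a pooled sample and then passing to a finite class is the method of \citet{VC}; see \citet[Chapter~II]{Pollard} for the version with a net.
We run this method on triples rather than pairs, so that both factors $P_n-P$ stay centered.
That degenerate processes can be symmetrized without decoupling was already shown, in a different way, by \citet{Sherman}.

\begin{table}[t]
\centering
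\caption{Tools used by the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & \citet{TSS} & This paper\\
\midrule
Linearization & V-to-U and Hoeffding decompositions & A polynomial identity\\
Nonlinear part & Maximal inequality \citep{Sherman} & One net and an index count\\
Tail bound & McDiarmid, Markov, union bounds & McDiarmid, once\\
Determinant & Perturbation bound \citep{IR} & Bernoulli's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limits of the approach}
As a statement about V-processes, Lemma~\ref{lem:est} is weaker than what chaining gives, since its remainder is $O(n^{-3/4})$ rather than $O(n^{-1})$.
The order $n^{-1}$ in Theorem~\ref{thm:main} comes from Step~3.
The constant $K$ is explicit but grows quickly with $D$.
The corresponding constants in the original bound depend on the same parameters and are not computed there.

\section{Conclusion}
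We gave an elementary proof of the excess risk bound for mechanism transfer, in a slightly strengthened form.
Two observations make this possible: a crude estimate of the nonlinear part of the risk estimator is enough, and the Jacobian determinant has to be controlled only from below.

\appendix

\section{Details and Proof of Theorem~\ref{thm:main}}\label{app:main}
We list the assumptions, reduce the theorem to two lemmas, and then prove the lemmas.

\subsection{Assumptions}\label{app:assumptions}
Lipschitz constants refer to the Euclidean norm.

\begin{assumption}[Density]\label{as:q}
The density $q$ is at most $B_q$ and is $L_q$-Lipschitz.
\end{assumption}

\begin{assumption}[Mechanism]\label{as:f}
The map $f^{-1}$ is $L_{f^{-1}}$-Lipschitz and of class $C^{1,1}$, so that each $\partial_kf_j^{-1}$ is Lipschitz with constant $\|f_j^{-1}\|_{C^{1,1}}$.
We put $\Lambda:=\sum_j\|f_j^{-1}\|_{C^{1,1}}$.
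The entries of the Jacobian matrices $\nabla f$ and $\nabla(f^{-1})$ are bounded in absolute value by $B_{\partial f}$ and $B_{\partial f^{-1}}$, respectively.
\end{assumption}

\begin{assumption}[Loss]\label{as:loss}
For every $g\in\G$, the function $\ell(g,\cdot)$ is $L_\ell$-Lipschitz with values in $[0,B_\ell]$.
\end{assumption}

\begin{assumption}[Estimated mechanism]\label{as:hf}
The map $\hat f$ is independent of the target sample, and $\varepsilon<\infty$.
\end{assumption}
We therefore treat $\hat f$ as fixed.
The original statement also requires $f_j-\hat f_j\in W^{1,d}$ for $2\le d\le D$, which we do not need.

\begin{assumption}[Euclidean class]\label{as:ent}
The class $\Phi=\{\phi_g:g\in\G\}$ has an envelope $F\le B_\ell$ and constants $A,V$ with the following property.
For every measure $\mu$ with $0<\mu F^2<\infty$ and every $t\in(0,1]$, the packing number of $\Phi$ in $L^2(\mu)$ at distance $t(\mu F^2)^{1/2}$ is at most $At^{-V}$.
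\end{assumption}
A maximal packing is a net.
Hence, for every probability measure $\mu$, the class $\Phi$ contains a $(B_\ell/n)$-net in $L^1(\mu)$ with at most $An^V$ elements.
(If $\mu F^2=0$, any one element is such a net.)
We use the assumption only in this form.

\begin{assumption}[Expressive hypothesis class]\label{as:expr}
$\bar R(\bar g)\le R(g^*)$.
\end{assumption}

\paragraph{Constants.}
Let $r$ be the least positive even integer with $r\ge4V$, and set
\begin{gather*}
C_1':=(D+1)^{3/2}(B_{\partial f}\Lambda+B_{\partial f^{-1}}),
\qquad
C:=B_qL_\ell+DB_\ell\,(L_qL_{f^{-1}}+B_qDC_1'),\\
K:=\binom D2\big(4^D+2A^{1/r}(rD)^D\big).
\end{gather*}

\subsection{Proof of the theorem}
We use the following form of the inequality of \citet{McD}.
Let $H$ be a function of $n$ independent variables that changes by at most $c$ when any one of them is replaced.
Then $H\le\E H+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

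\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
H:=\sup_{g\in\G}\big(P^D\phi_g-\check R(g)\big)+\check R(\bar g)-\bar R(\bar g).
\]
Lemma~\ref{lem:app} below, the inequality $\check R(\check g)\le\check R(\bar g)$, and Assumption~\ref{as:expr} give in turn
\[
R(\check g)\le C\varepsilon+P^D\phi_{\check g}\le C\varepsilon+H+\bar R(\bar g)\le C\varepsilon+H+R(g^*).
\]
A given $S_i$ occurs in at most $Dn^{D-1}$ of the $n^D$ summands of $\check R(g)$.
Replacing it thus changes $H$ by at most $2DB_\ell/n$.
Since $\check R(\bar g)-\bar R(\bar g)$ has mean zero, Lemma~\ref{lem:est} below and McDiarmid's inequality show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:H}
H\le2D\,\Rad+KB_\ell\,n^{-3/4}+2DB_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
Now put
\[
\gamma:=\sqrt2\,D\Big(\sqrt{\log(2/\delta)}-\sqrt{\log(1/\delta)}\Big)
\ge\frac{\sqrt2\,D\log2}{2\sqrt{\log(2/\delta)}}
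\ge\frac1{4\sqrt{\log(2/\delta)}}.
\]
By the inequality of arithmetic and geometric means,
\[
Kn^{-3/4}\le\frac\gamma{\sqrt n}+\frac{K^2}{4\gamma n}\le\frac\gamma{\sqrt n}+\frac{K^2\sqrt{\log(2/\delta)}}n.
\]
Substitute this into \eqref{eq:H}.
Adding $B_\ell\gamma/\sqrt n$ to the last term of \eqref{eq:H} turns $\log(1/\delta)$ into $\log(2/\delta)$, which proves the theorem.
\end{proof}

The two lemmas just used account for the finite sample and for the error in $\hat f$, respectively.

\begin{lemma}[Estimation error]\label{lem:est}
$\displaystyle\E\sup_{g\in\G}\,(P^D-P_n^D)\phi_g\le2D\,\Rad+KB_\ell\,n^{-3/4}$.
\end{lemma}

\begin{lemma}[Approximation error]\label{lem:app}
For every $g\in\G$, we have $R(g)-P^D\phi_g\le C\varepsilon$.
\end{lemma}

\subsection{Proof of the estimation error bound}
\begin{proof}[Proof of Lemma~\ref{lem:est}]
\emph{Expansion.}
Factoring out $x-y$ twice gives the polynomial identity
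\[
x^D-y^D-D(x-y)y^{D-1}=(x-y)^2\sum_{m=2}^D(D+1-m)\,x^{m-2}y^{D-m}.
\]
The order of the factors in a product of measures does not affect the integral of a symmetric function.
We may therefore take $x=P_n$ and $y=P$ to obtain
\begin{equation}\label{eq:expand}
(P^D-P_n^D)\phi_g=D(P-P_n)\psi_g-\sum_{m=2}^D(D+1-m)\,(P_n-P)^2P_n^{m-2}P^{D-m}\phi_g.
\end{equation}
Let $(S_i')$ and $(S_i'')$ be two independent copies of the sample, with empirical measures $P_n'$ and $P_n''$.
For the linear term, Jensen's inequality and the exchangeability of $S_i$ and $S_i'$ give
\[
\E\sup_g\,(P-P_n)\psi_g\le\E\sup_g\frac1n\sum_{i=1}^n\sigma_i\big(\psi_g(S_i')-\psi_g(S_i)\big)\le2\,\Rad.
\]
For the other terms, fix $m\in\{2,\dots,D\}$ and let
\[
\nu:=(P_n-P_n')(P_n-P_n'')\,P_n^{m-2}P^{D-m}.
\]
Averaging $\nu\phi$ over the two copies gives $(P_n-P)^2P_n^{m-2}P^{D-m}\phi$.
The coefficients $D+1-m$ in \eqref{eq:expand} sum to $\binom D2$.
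By Jensen's inequality, it is therefore enough to show that
\begin{equation}\label{eq:goal}
\E\sup_{\phi\in\Phi}|\nu\phi|\le\big(4^D+2A^{1/r}(rD)^D\big)B_\ell\,n^{-3/4}.
\end{equation}
Reorder each triple $(S_i,S_i',S_i'')$ by an independent uniform permutation $\pi_i$.
This does not change the joint law of the three samples.
We fix the triples before reordering, and prove \eqref{eq:goal} for the expectation $\E_\pi$ over the permutations alone.

\medskip\noindent\emph{One net.}
The probability measure $M:=(P+P_n+P_n'+P_n'')/4$ does not depend on the permutations.
Choose a $(B_\ell/n)$-net $N\subset\Phi$ in $L^1(M^D)$ with $|N|\le An^V$.
The variation measure of each of the $D$ factors of $\nu$ is at most $4M$, so $|\nu|\le4^DM^D$.
Since $r$ is even, it follows that
\begin{equation}\label{eq:net}
\E_\pi\sup_{\phi\in\Phi}|\nu\phi|
\le\frac{4^DB_\ell}n+\E_\pi\max_{\phi\in N}|\nu\phi|
\le\frac{4^DB_\ell}n+\Big(\sum_{\phi\in N}\E_\pi(\nu\phi)^r\Big)^{1/r}.
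\end{equation}

\medskip\noindent\emph{Counting indices.}
Fix $\phi\in N$.
Then $\nu\phi=n^{-m}\sum_{\mathbf i\in[n]^m}Y_{\mathbf i}$, where
\[
Y_{\mathbf i}:=\big(\langle S_{i_1}\rangle-\langle S_{i_1}'\rangle\big)\big(\langle S_{i_2}\rangle-\langle S_{i_2}''\rangle\big)\langle S_{i_3}\rangle\cdots\langle S_{i_m}\rangle P^{D-m}\phi,
\qquad |Y_{\mathbf i}|\le2B_\ell.
\]
Thus $(\nu\phi)^r$ is the average, over all $n^{rm}$ arrays of indices with $r$ rows and $m$ columns, of the product of $Y_{\mathbf i}$ over the rows $\mathbf i$.

Suppose that an index $i$ in one of the first two columns occurs nowhere else in the array.
Then the product depends on $\pi_i$ only through one factor $\langle S_i\rangle-\langle S_i'\rangle$ or $\langle S_i\rangle-\langle S_i''\rangle$, and it is linear in that factor.
The factor averages to zero over $\pi_i$, so the product has mean zero.

In any other array, each of the $2r$ entries of the first two columns has multiplicity at least two.
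The number of distinct indices is the sum over all entries of the reciprocal multiplicities, so it is at most $L:=r+r(m-2)=rm-r$.
Such an array is determined by a list of $L$ indices together with a position in the list for each entry.
There are therefore at most $n^LL^{rm}\le n^{rm-r}(rD)^{rD}$ of them, and
\[
\E_\pi(\nu\phi)^r\le\big(2B_\ell(rD)^D/n\big)^r.
\]
Inserting this into \eqref{eq:net} and using $|N|^{1/r}\le A^{1/r}n^{1/4}$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the approximation error bound}
\begin{proof}[Proof of Lemma~\ref{lem:app}]
Let $T:=f^{-1}\circ\hat f$.
By change of variables, $P$ has density $\check q=(q\circ T)\,|\det\nabla T|$.
Since $Q$ has independent coordinates, $Q^D\phi_g=\int\ell(g,\hat f(s))\,q(s)\,ds$, whereas $R(g)=\int\ell(g,f(s))\,q(s)\,ds$.
Hence $R(g)-Q^D\phi_g\le B_qL_\ell\varepsilon$.
Moreover, $Q^D-P^D=\sum_{d=1}^DQ^{d-1}(Q-P)P^{D-d}$ and $0\le\phi_g\le B_\ell$, so
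\begin{equation}\label{eq:tv}
R(g)-P^D\phi_g\le B_qL_\ell\,\varepsilon+DB_\ell\int(q-\check q)_+\,ds.
\end{equation}

We bound the integrand pointwise.
Write $J=\nabla(f^{-1})$.
The chain rule gives $(J\circ f)\nabla f=I$ and
\[
\nabla T-I=(J\circ\hat f)\,(\nabla\hat f-\nabla f)+(J\circ\hat f-J\circ f)\,\nabla f.
\]
By Assumption~\ref{as:f}, the four factors on the right have Frobenius norms at most $DB_{\partial f^{-1}}$, $e$, $\sqrt D\Lambda e$, and $DB_{\partial f}$, in this order, where $e=e(s)$ is the pointwise error from Section~\ref{sec:setup}.
So $\|\nabla T-I\|_{\mathrm{op}}\le C_1'e$, and every singular value of $\nabla T$ is at least $(1-C_1'e)_+$.
By Bernoulli's inequality,
\[
|\det\nabla T|\ge(1-C_1'e)_+^D\ge1-DC_1'e.
\]
Also $\|s-T(s)\|=\|f^{-1}(f(s))-f^{-1}(\hat f(s))\|\le L_{f^{-1}}e(s)$.
Consequently,
\[
q-\check q\le(q-q\circ T)+(q\circ T)\,DC_1'e\le(L_qL_{f^{-1}}+B_qDC_1')\,e.
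\]
The right side is nonnegative, so it also bounds $(q-\check q)_+$.
Integrating and substituting into \eqref{eq:tv} gives $R(g)-P^D\phi_g\le C\varepsilon$.
\end{proof}

\section{The Minimum Variance Property}\label{app:umvu}
This appendix is not used above, and we claim no novelty for it.
It applies the classical completeness argument for symmetric statistics \citep{Halmos,Fraser} to each coordinate.

\begin{proposition}[{\citealp[Theorem~1]{TSS}}]
Suppose $\hat f=f$ and fix $g\in\G$.
Then $\check R(g)$ is unbiased for $R(g)$ under every product density $q$.
If an estimator $W$ has the same property, then $\mathrm{Var}(\check R(g))\le\mathrm{Var}(W)$ under every such $q$.
\end{proposition}

\begin{proof}
The entries of the $n\times D$ array $(S_i^{(d)})$ are independent, so each summand of $\check R(g)$ has mean $R(g)$.
View $W$ as a function of this array, and let $\bar W$ be its average over the $(n!)^D$ ways of permuting entries within columns.
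These permutations preserve the law of the array.
Hence $\bar W$ is unbiased and, by convexity, $\mathrm{Var}(\bar W)\le\mathrm{Var}(W)$.

The difference $U:=\bar W-\check R(g)$ is invariant under these permutations and has mean zero for every product density.
Given bounded open intervals $I_{id}$ and weights $t_{id}>0$, take the $d$-th marginal proportional to $\sum_{i=1}^nt_{id}\mathbf 1_{I_{id}}$.
After clearing the normalizing constants, $\E U=0$ says that a polynomial in the $t_{id}$ vanishes for all positive weights.
Its coefficient of $\prod_{i,d}t_{id}$ is $(n!)^D$ times the integral of $U$ over the box $\prod_{i,d}I_{id}$.
So $U$ integrates to zero over every box, and $\bar W=\check R(g)$ almost everywhere.
\end{proof}

\end{document}
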